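# Sharp Noise Thresholds for Identifiability in Concept-based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept-based model trained on labels alone must discover both its ***concepts*** and the ***rule*** that combines them. Bortolotti et al. (2025) showed that maximum likelihood identifies both when the task has no deterministic joint reasoning shortcut, assuming noise-free labels and unambiguous inputs. We remove these two assumptions and determine how much noise identifiability tolerates. Consider $k$ concepts with at most $n$ values each, at noise level $\eta$. In the worst case over tasks, the average concept error is of order $\eta\sqrt n$, and every concept value is recovered exactly when $\eta<1/(n+1)$. The learned rule has error $O(\eta)$, independently of $k$, up to a threshold asymptotic to $1/n$. Every entry of the rule is recovered up to a threshold asymptotic to $\ln k/((n-1)k)$. Explicit maximum-likelihood models match all of these bounds.

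## 1 Introduction

Concept-based Models (CBMs) classify an input in two steps: an extractor describes it by a few discrete concepts, and an inference layer turns this description into a label [2, 3, 4]. When only labels are supervised, a model can fit the data while giving its concepts the wrong meaning [5, 6]. When the inference layer is learned too, the two modules can compensate for each other's mistakes. Bortolotti et al. [1] call such solutions ***joint reasoning shortcuts*** (JRSs).

Their main theorem states that ruling out deterministic JRSs rules out all JRSs. It assumes that the input determines the concepts, that the concepts determine the label, and that the likelihood is exactly optimal. It gives no guarantee once any positive fraction of the labels is wrong, and [1] leaves the relaxation of the first two assumptions open.

We prove a quantitative theorem that needs none of the three. It shows that identifiability is lost in stages as the noise grows.

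| What is recovered | Noise threshold | Sharpness |
|---|---|---|
| Most values of each concept | $\Theta(1/\sqrt n)$ | up to a constant factor |
| Every concept value | $1/(n+1)$ | exact for every $n$ |
| Almost all of the rule, for every $k$ | $(1-o(1))/n$ | leading constant, $n\to\infty$ |
| Every entry of the rule | $(1+o(1))\frac{\ln k}{(n-1)k}$ | leading constant, $n$ fixed, $k\to\infty$ |

The third row needs the most care. With many concepts, the extractor may almost never get the whole concept vector right, so a union bound over concepts says nothing about the learned rule. We show that small label error forces the *true* rule to be insensitive to the mistakes that the extractor makes.

**Contributions**: We (i) characterize the tasks without deterministic JRSs and prove that they remain identifiable under noise and imperfect optimization (Section 3), (ii) give two ways to raise the thresholds (Section 4), and (iii) construct shortcuts showing that the thresholds are sharp (Section 5).

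## 2 Preliminaries

We write $\Delta_A$ for the distributions on a finite set $A$, $\delta_a$ for a point mass, and $\langle p,\varphi\rangle=\sum_a p(a)\varphi(a)$. A *mode* is a most probable element. The vector $g^{i\to c}$ is $g$ with its $i$-th entry replaced by $c$.

**Concept-based Models.** As in [1], true and learned concepts range over the same set $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_k$. We call each $\mathcal G_i$ a *vocabulary* and assume $2\le|\mathcal G_i|\le n$. The label set $\mathcal Y$ is finite, with at least two elements. A CBM consists of a measurable extractor $f:\mathcal X\to\Delta_{\mathcal G}$ and an inference layer $\omega:\Delta_{\mathcal G}\to\Delta_{\mathcal Y}$, both learned non-parametrically. Put $\beta(c)=\omega(\delta_c)$.

The layer is ***linear*** if $\omega(p)=\sum_c p(c)\beta(c)$. Probabilistic logic layers [3] and Deep Symbolic Learning [4] have this form, as shown in [1]. Appendix C treats other layers.

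### 2.1 Joint Reasoning Shortcuts

The true concepts $G$ are drawn from a distribution $p^*$ with support $S\subseteq\mathcal G$. Given $G=g$, the input $X\sim p^*(\cdot\mid g)$ and the label $Y\sim\beta^*(g)$ are drawn independently. The intended rule is a function $r:\mathcal G\to\mathcal Y$. The analysis in [1] assumes:

- *Extrapolability*: $G$ is a function of $X$.
- *Deterministic knowledge*: $\beta^*(g)=\delta_{r(g)}$.

A model has the *intended semantics* if it recovers $G$ and $r$ up to reordering the concepts and renaming their values. A *deterministic JRS* is a pair of maps $a:\mathcal G\to\mathcal G$ and $b:\mathcal G\to\mathcal Y$, available to the architecture, that satisfies $b\circ a=r$ on $S$ but lacks the intended semantics. This notion depends only on $r$, $S$ and the architecture, so we also use it for noisy tasks.

The Identifiability theorem of [1] states that, under the two assumptions, if there is no deterministic JRS, then every maximum-likelihood CBM with an *extremal* inference layer has the intended semantics. Linear layers are extremal. Appendix C recalls the definition and shows that it needs a slight strengthening for the statement to hold.

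## 3 Joint Reasoning Shortcuts under Noise

**Object-wise CBMs.** The experiments in [1] process each object of the input separately. We formalize this as follows.

**Assumption 3.1** (Object-wise processing). Any two vocabularies are identical or disjoint. The input is $x=(x_1,\dots,x_k)$, and $p^*(\cdot\mid g)=P_{g_1}\otimes\dots\otimes P_{g_k}$ for some distributions $P_v$. The extractor is $f(x)=f_1(x_1)\otimes\dots\otimes f_k(x_k)$, where $f_i=f_j$ whenever $\mathcal G_i=\mathcal G_j$.

This covers both shared and separate extractors, and the concepts may be correlated. For $k=1$ it is no restriction. For $k\ge2$, unconstrained extractors always admit deterministic JRSs (Proposition 3.4), so we lose no case of the theorem of [1] for such extractors. The assumption is in force unless we say otherwise.

For $v,c\in\mathcal G_i$, let $\alpha(c\mid v)=\mathbb E_{x\sim P_v}[f_i(x)_c]$. We write $\Pr_g$ for the following experiment: draw $C_i\sim\alpha(\cdot\mid g_i)$ independently, then draw $\hat Y\sim\beta(C)$. The ***label error*** of the pair $(\alpha,\beta)$ is
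$$\max_{g\in S}\ \Pr\nolimits_g[\hat Y\ne r(g)].$$
For a linear layer, $\hat Y$ has the law of the model's sampled prediction given $G=g$.

**Noise level.** We replace the two assumptions of Section 2.1 by one number,
$$\nu=\max_{g\in S}\ \mathbb E\big[\,1-p^*(Y=r(g)\mid X)\ \big|\ G=g\,\big].$$
It accounts for both wrong labels and ambiguous inputs. Under extrapolability it is the largest mislabeling rate, $\max_{g\in S}(1-\beta^*(g)_{r(g)})$. Under both assumptions it is zero.

### 3.1 Approximate Semantics and Separation

An object-wise extractor cannot reorder the concepts. The remaining symmetry is a *relabeling* $\psi$, that is, a bijection of each vocabulary, applied entrywise.

**Definition 3.2** (Concept and rule error). For a value $v$ and a test distribution $\rho\in\Delta_{\mathcal G}$, let
$$e_\psi(v)=1-\alpha(\psi(v)\mid v),\qquad R_\psi(\rho)=\mathbb E_{g\sim\rho}\big[1-\beta(\psi(g))_{r(g)}\big].$$

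The rule error is the error of the learned layer when it is given the true concepts. A pair has the intended semantics exactly when, for some $\psi$, all concept errors vanish and so does the rule error under the uniform distribution.

**Definition 3.3** (Separation). A task is *separated* if, for any two values $v\ne w$ of one vocabulary, there are $g\in S$ and $i$ such that $g_i=v$, $g^{i\to w}\in S$ and $r(g^{i\to w})\ne r(g)$.

For a separated task with $S=\mathcal G$, the *teaching cost* $\tau(v)$ is the maximum of $\sum_{c\ne v}u_c$ over weights $u_c\ge0$ on the vocabulary of $v$, subject to
$$\sum_{i:\,g_i=v}\ \sum_{c\ne v}u_c\,\mathbf 1\{r(g^{i\to c})\ne r(g)\}\le1\qquad\text{for all }g\in\mathcal G.\tag{1}$$
Separation forces $u_c\le1$, so $\tau(v)\le n-1$. With separate extractors, the dual program is the fractional relaxation of the smallest set of contexts that distinguishes $v$ from all other values. For digit addition with separate extractors, $\tau(v)=1$.

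### 3.2 Theoretical Analysis

We first make the hypothesis of [1] explicit. The proofs for this section are in Appendix A, except for the constructions, which are in Section 5.

**Proposition 3.4.** (i) With unconstrained extractors and $k\ge2$, every task has a deterministic JRS. (ii) With object-wise extractors, a task has no deterministic JRS if and only if it is separated and $S=\mathcal G$.

Our main result applies to any pair $(\alpha,\beta)$, however it was trained.

**Theorem 3.5** (Identifiability under noise). Let the task be separated, and let $(\alpha,\beta)$ have label error at most $\eta$.

**(a)** Some relabeling $\psi$ satisfies $\frac1{|V|}\sum_{v\in V}e_\psi(v)\le3\eta\sqrt n$ for every vocabulary $V$.

**(b)** If $\eta<1/(n+1)$, each $\alpha(\cdot\mid v)$ has a unique mode $\psi(v)$, and $\psi$ is a relabeling.

Suppose further that the task has no deterministic JRS and that $\eta\le\gamma^3/8$, where $\gamma=1-n\eta$. Put $\sigma=\eta/(1-4\eta/\gamma)\le2\eta$. Then (b) applies, and its relabeling satisfies the following.

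**(c)** $e_\psi(v)\le\tau(v)\,\sigma$ for every value $v$.

**(d)** $R_\psi(\rho)\le4\eta/\gamma$ for every product distribution $\rho$ whose marginals give each value mass at least $\sigma$. The uniform distribution is one of these.

**(e)** If $2\eta<(1-(n-1)\sigma)^k$, then $r(g)$ is the unique mode of $\beta(\psi(g))$ for every $g\in\mathcal G$.

The condition $\eta\le\gamma^3/8$ holds for all $n$ when $\eta\le1/(8n)$. For any fixed $\lambda<1$, it holds when $\eta\le\lambda/n$ and $n\ge8/(1-\lambda)^3$. Parts (a)–(d) do not involve $k$, and $\rho$ need not resemble the training distribution. For fixed $n$ and $\lambda<1$, part (e) applies to $\eta=\lambda\ln k/((n-1)k)$ once $k$ is large, because the two sides of its condition are $k^{-1+o(1)}$ and $k^{-\lambda+o(1)}$.

The next result connects label error to training. Let $p_{\min}=\min_{g\in S}p^*(g)$. Let $\kappa=\inf_f\mathbb E[-\ln f(X)_G]$ be the smallest concept cross-entropy of an object-wise extractor.

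**Corollary 3.6** (Maximum likelihood). Consider a separated task with noise level $\nu$, and CBMs with linear layers.

1. If a CBM's expected log-likelihood is within $\varepsilon$ of that of $p^*(Y\mid X)$, Theorem 3.5 applies to it with $\eta=(\sqrt\nu+\sqrt{\varepsilon/p_{\min}})^2$.
2. For a maximum-likelihood CBM one can take $\varepsilon=\kappa$. One can take $\varepsilon=0$, and so $\eta=\nu$, under extrapolability, or when the concepts are independent and equally distributed within each vocabulary.
3. Under extrapolability, if $\nu<1/(n+1)$, every maximum-likelihood CBM has a relabeling $\psi$ such that, almost surely, $\psi(G_i)$ is the unique mode of $f_i(X_i)$ for all $i$.

Thus, below the threshold in item 3, label noise causes no concept misclassification at all. At $\nu=0$ and $\varepsilon=0$, parts (c) and (d) give the intended semantics, which is the conclusion of [1].

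**Theorem 3.7** (Sharpness). Each of the following is attained by a maximum-likelihood CBM with a linear layer, on an extrapolable task with no deterministic JRS and noise level at most $\eta$.

**(a)** Let $q$ be a prime power, $n=2(q^2+q+1)$ and $\eta\le1/(q+2)$. The average concept error on one vocabulary is at least $\eta\sqrt n/3$ under every relabeling.

**(b)** Let $n\ge2$ and $1/(n+1)\le\eta<1/2$. Two distinct true values share a mode.

**(c)** For any rule without deterministic JRSs, any value $v$ and any $\eta<1$, the modes define a relabeling with $e_\psi(v)=\tau(v)\eta/(1+\tau(v)\eta)$.

**(d)** Fix $n\ge3$ and $\eta=1/n$. As $k\to\infty$, the rule error under the uniform distribution is at least $1/2-o(1)$ for every relabeling.

**(e)** Fix $n\ge2$ and $\lambda>1$, and let $\eta=\lambda\ln k/((n-1)k)$ with $k$ large. The modes of $\beta$ disagree with $r$ under every relabeling.

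By the two parts (c), the largest possible concept error at $v$ is $(1+o(1))\tau(v)\eta$ as $\eta\to0$, for *each* task without deterministic JRSs.

## 4 Practical Solutions

The thresholds above are worst cases over tasks and over soft extractors. Restricting either one raises them. The proofs are in Appendix B.

**Informative labels.** A *query* about an unknown value $v$ chooses a vector $g$ and a position $i$ with the vocabulary of $v$, and returns $r(g^{i\to v})$.

**Proposition 4.1.** Let $S=\mathcal G$, and suppose that in every vocabulary $t$ adaptive queries suffice to determine an unknown value. Then the conclusion of Theorem 3.5(b) holds for $\eta<1/(3t)$.

Adding tasks on the same concepts never increases $t$, so this quantifies one benefit of multi-task learning. Digit addition has $t=1$, and with separate extractors its threshold is exactly $1/3$.

**Hard concepts.** The shortcuts of Theorem 3.7 use uncertainty in the extractor to imitate noise in the labels. At an exact optimum, one-hot outputs prevent this.

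**Proposition 4.2.** Consider a separated, extrapolable task with $\nu<1/2$. If a maximum-likelihood CBM with a linear layer outputs only point masses over concepts, then for some relabeling $\psi$ we have $f(X)=\delta_{\psi(G)}$ almost surely and $\beta\circ\psi=\beta^*$ on $S$.

## 5 Case Studies

We prove Theorem 3.7 through four questions. **Q1.** How fast can noise corrupt a whole vocabulary? **Q2.** When is the first value lost? **Q3.** Is the teaching cost attained? **Q4.** When is the rule lost?

**Models.** It suffices to construct a separated rule and a pair $(\alpha,\beta)$ with label error at most $\eta$ on $S=\mathcal G$. Indeed, let $G$ be uniform, let $X=G$, and let $\beta^*(g)$ be the law of $\hat Y$ under $\Pr_g$. This task has $\nu\le\eta$. The linear CBM with $f_i(v)=\alpha(\cdot\mid v)$ reproduces $p^*(Y\mid X)$, so it maximizes the likelihood.

We take $\alpha(\cdot\mid v)=\delta_v$ wherever $\alpha$ is not specified. Except in Q3, labels are binary and every position has its own extractor.

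**Q1: The average concept error can grow as $\eta\sqrt n$.** A projective plane of order $q$ has $q^2+q+1$ points and equally many lines. Following Kushilevitz et al. [12], let the first concept range over both points and lines, and the second over points $h$. Set $r(p,h)=\mathbf 1\{h=p\}$ for a point $p$ and $r(L,h)=\mathbf 1\{h\in L\}$ for a line $L$. This rule is separated.

Let $\beta(c)=\delta_{r(c)}$. For the first concept, let
$$\alpha(\cdot\mid p)=(1-(q+1)\eta)\,\delta_p+\eta\sum_{L\ni p}\delta_L.$$
An error occurs only if $h\ne p$ and the extractor outputs the unique line through $p$ and $h$. The label error is therefore $\eta$. Since $\eta\le1/(q+2)$, the largest entry of $\alpha(\cdot\mid p)$ is $1-(q+1)\eta$. Every relabeling thus has average error at least $(q+1)\eta/2\ge\eta\sqrt{n/8}$. This proves (a).

Symmetric noise at this scale can corrupt every value. Let both concepts be lines, with $r(L,L')=\mathbf 1\{L=L'\}$, and identify the learned values of the first concept with the points. For that concept let $\alpha(\cdot\mid L)$ be uniform on $L$, and let $\beta(c,L')_1=(1-\eta)\mathbf 1\{c\in L'\}$. For $\eta=1/(q+2)$, every label is flipped with probability exactly $\eta$. Yet every value of the first concept has error at least $q/(q+1)$.

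**Q2: The first value is lost at $1/(n+1)$.** Let two concepts range over $\{0,\dots,n-1\}$, with $r(v,h)=\mathbf 1\{v=h\ne0\}$. This rule is separated. Put $\theta=\eta/(1-\eta)\in[1/n,1)$.

For the first concept, let $\alpha(1\mid0)=\theta$ and spread the remaining mass evenly, so that all entries of $\alpha(\cdot\mid0)$ are at most $\theta$. Let $\beta(c)_1=(1-\eta)r(c)$. The error at $(v,h)$ is at most $\eta$ if $v\ne0$, and at most $(1-\eta)\theta=\eta$ if $v=0$. The true values $0$ and $1$ share the mode $1$. This proves (b).

**Q3: The teaching cost is attained in every task.** Let $u$ be optimal in (1), and put $t=\eta/(1+\tau(v)\eta)$. Set $\alpha(c\mid v)=tu_c$ for $c\ne v$, and $\beta(c)=\delta_{r(c)}$. Then $d=\alpha(v\mid v)=1/(1+\tau(v)\eta)$ exceeds $t\ge tu_c$, so the modes define the identity. By (1) and Lemma A.5, the label error is at most $t/d=\eta$. The concept error at $v$ is $1-d$. This proves (c).

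**Q4: Look-up tasks attain both thresholds for the rule.** Take $K$ data concepts, $\ell$ address concepts and one query concept $h$, all ranging over $\{0,\dots,n-1\}$. Require $K>n$, $K\equiv1\pmod n$ and $n^\ell\ge K$. For fixed $n$, every large $k$ can be written as $K+\ell+1$ in this way, with $K=k-O(\log k)$.

The address, read in base $n$ and reduced modulo $K$, selects a data value $v$. The label is $\mathbf 1\{v=h\ne0\}$. Data and query values are separated as in Q2. Changing one address digit changes the selected position, because $\gcd(K,n)=1$ and $K>n$. Placing $1$ and $0$ in the two selected positions and taking $h=1$ separates the address values.

*Proof of (d).* For data concepts, let $\alpha(\cdot\mid0)$ be uniform on $\{1,\dots,n-1\}$. Set $\beta(c)_1=(1-\eta)r(c)$ if no data entry of $c$ is $0$, and $\beta(c)_1=1/2$ otherwise. The extractor never outputs a data value $0$, so the label error is $\max\{\eta,(1-\eta)/(n-1)\}=1/n$. Under every relabeling, the uniform rule error is at least $\frac12(1-(1-1/n)^K)$, which tends to $1/2$.

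*Proof of (e).* For data concepts, let $\alpha(c\mid0)=\eta$ for each $c\ne0$. Let $\beta$ agree with $r$, except that it outputs $1$ on the all-zero vector. If $g\ne0$, then $C\ne0$ and the error is at most $\eta$. If $g=0$, the error is
$$(1-(n-1)\eta)^K\le k^{-\lambda K/k}\le\eta$$
for large $k$. Finally, $\beta$ assigns the label $1$ to one more vector than $r$ does, so no relabeling makes them agree. ∎

## 6 Related Work

**Reasoning shortcuts.** The closest result is the theorem of Bortolotti et al. [1], whose formalism we use. It builds on the fixed-knowledge analysis of Marconato et al. [5]; see [6] for a survey. Takemura et al. [8] and Xu [9] study the exact solutions of known constraints through their complexity and symmetries. Wang et al. [7] bound concept error by label error in multi-instance learning. Their results for an unknown rule assume an unambiguous class of deterministic candidates, and classifiers that are not entirely wrong on any class. Here the learned layer is an arbitrary stochastic table, and nothing is assumed about the extractor's accuracy.

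**Relation to identifiability.** With full support, $(\alpha,\beta)$ is a nonnegative Tucker decomposition of the label distribution. Saha et al. [10] obtain uniqueness for such decompositions from sparsity, rank conditions and volume minimization. We need no rank condition, and we control every decomposition that approximates the rule.

**Teaching, communication and sensitivity.** Teaching sets go back to Goldman and Kearns [11], and their fractional relaxation appears, for example, in [13]. Kushilevitz et al. [12] proved that the average teaching set in a class of size $n$ has size $O(\sqrt n)$. Theorem 3.5(a) is an analogue for learned channels, and the first rule in Q1 is their extremal example. The second example in Q1 is a fingerprinting protocol for equality, a standard device whose dependence on the error is studied in [15, 16]. Lemma A.5 adapts the random-walk argument of Gopalan et al. [14, Lemma 15] to non-uniform noise. Lemma A.4 supplies its hypothesis by deducing low sensitivity of $r$ from the accuracy of an arbitrary layer $\beta$.

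## 7 Conclusion

The absence of deterministic JRSs protects a CBM well beyond the noise-free case. Concepts and rule remain identifiable up to explicit, sharp noise thresholds, and only the recovery of every single entry of the rule becomes harder as concepts are added. It remains open to find the best constant in Theorem 3.5(a), which lies between $1/3$ and $3$.

**Broader impact.** A model can predict noisy labels optimally and still respond at chance level when a user supplies the correct concepts. Our bounds specify when this cannot happen.

**Limitations.** Noise is measured in the worst case over concept vectors, and likelihood is measured on the population. The factor $1/p_{\min}$ in Corollary 3.6 can be exponential in $k$. It matters for suboptimal models, and for tasks whose concepts are both ambiguous and correlated. We also assume conditionally independent objects and, for the likelihood guarantees under noise, linear layers.

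## References

[1] S. Bortolotti, E. Marconato, P. Morettin, A. Passerini, S. Teso. Shortcuts and identifiability in concept-based models from a neuro-symbolic lens. NeurIPS, 2025. arXiv:2502.11245.

[2] P. W. Koh et al. Concept bottleneck models. ICML, 2020.

[3] R. Manhaeve et al. DeepProbLog: Neural probabilistic logic programming. NeurIPS, 2018.

[4] A. Daniele, T. Campari, S. Malhotra, L. Serafini. Deep symbolic learning: Discovering symbols and rules from perceptions. IJCAI, 2023.

[5] E. Marconato, S. Teso, A. Vergari, A. Passerini. Not all neuro-symbolic concepts are created equal: Analysis and mitigation of reasoning shortcuts. NeurIPS, 2023.

[6] E. Marconato et al. Symbol grounding in neuro-symbolic AI: A gentle introduction to reasoning shortcuts. arXiv:2510.14538.

[7] K. Wang, E. Tsamoura, D. Roth. On learning latent models with multi-instance weak supervision. NeurIPS, 2023.

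[8] A. Takemura, K. Inoue, M. Nishino. Constraint-based analysis of reasoning shortcuts in neurosymbolic learning. arXiv:2604.23377.

[9] X. Xu. Reasoning shortcuts and value symmetries: What symmetry permits, architecture realizes, and optimization selects. arXiv:2608.10420.

[10] S. Saha, G. Barbarino, N. Gillis. Identifiability of nonnegative Tucker decompositions, Part I: Theory. arXiv:2505.12713.

[11] S. Goldman, M. Kearns. On the complexity of teaching. J. Comput. Syst. Sci. 50, 1995.

[12] E. Kushilevitz, N. Linial, Y. Rabinovich, M. Saks. Witness sets for families of binary vectors. J. Combin. Theory Ser. A 73:376–380, 1996.

[13] Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478.

[14] P. Gopalan, N. Nisan, R. Servedio, K. Talwar, A. Wigderson. Smooth Boolean functions are easy: Efficient algorithms for low-sensitivity functions. arXiv:1508.02420.

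[15] N. Mande, R. de Wolf. Tight bounds for the randomized and quantum communication complexities of equality with small error. arXiv:2107.11806.

[16] N. Alon. Perturbed identity matrices have high rank: Proof and applications. Combin. Probab. Comput. 18, 2009.

## A Theoretical Material

### A.1 Proof of Proposition 3.4

(i) Choose $g$, a vector $g'$ differing from it only in position 1, and a vector $g''$ differing from it only in position 2. Let $a$ swap $g$ and $g'$ and fix everything else. The pair $(a,r\circ a^{-1})$ fits the rule. Reordering concepts and renaming values preserves Hamming distance, but $a$ changes the distance between $g$ and $g''$ from 1 to 2. So this pair is a JRS.

(ii) Suppose that the task is separated and $S=\mathcal G$, and let $b\circ a=r$. If $a$ merged two values, it would merge two vectors with different labels. Hence $a$ is a relabeling and $b=r\circ a^{-1}$.

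If $S\ne\mathcal G$, taking $a=\mathrm{id}$ and altering $r$ outside $S$ gives a JRS. If $S=\mathcal G$ and $v,w$ are not separated, let $a$ replace $w$ by $v$ at every position. Making the replacements one at a time never changes the label. So $r\circ a=r$, and $(a,r)$ is a JRS because $a$ is not injective. ∎

### A.2 Proof of Theorem 3.5(a) and (b)

**Tests.** Fix a vocabulary $V$ of size $m\le n$. For each unordered pair $\{v,w\}$, fix an order and choose $g,i$ as in Definition 3.3. Let $\varphi_{vw}(c)$ be the probability that $\hat Y=r(g)$ when $C_i$ is set to $c$ and the other entries are drawn as under $\Pr_g$. Put $\varphi_{wv}=1-\varphi_{vw}$, and
$$\mathcal K_v=\{p\in\Delta_V:\ \langle p,\varphi_{vw}\rangle\ge1-\eta\text{ for all }w\ne v\}.$$
We have $\langle\alpha(\cdot\mid v),\varphi_{vw}\rangle=\Pr_g[\hat Y=r(g)]$ and $\langle\alpha(\cdot\mid w),\varphi_{wv}\rangle=\Pr_{g^{i\to w}}[\hat Y\ne r(g)]$. Both are at least $1-\eta$. Hence
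$$\alpha(\cdot\mid v)\in\mathcal K_v\qquad\text{for all }v\in V.\tag{2}$$

**Lemma A.1.** The quantity $M=m-\sum_c\max_v\alpha(c\mid v)$ is at most $2\eta m^{3/2}$.

*Proof.* By (2), for $v\ne w$,
$$\sum_c\min\{\alpha(c\mid v),\alpha(c\mid w)\}\le\langle\alpha(\cdot\mid v),\varphi_{wv}\rangle+\langle\alpha(\cdot\mid w),\varphi_{vw}\rangle\le2\eta.\tag{3}$$
Fix $c$ and sort the numbers $\alpha(c\mid v)$ as $a_1\ge\dots\ge a_m$. Let $M_c=\sum_{j\ge2}a_j$, so that $M=\sum_cM_c$. By (3), $a_2\le2\eta$. Therefore
$$M_c^2\le2\eta\sum_{j,l\ge2}\min\{a_j,a_l\}=2\eta\sum_{j\ge2}(2j-3)a_j\le4\eta\sum_{j<l}\min\{a_j,a_l\}.$$
Summing over $c$ and using (3) again gives $\sum_cM_c^2\le4\eta\binom m2 2\eta\le4\eta^2m^2$. Cauchy–Schwarz gives the claim. ∎

*Proof of (a).* Assign each $c$ to a value $v$ that maximizes $\alpha(c\mid v)$. Suppose that $v$ receives $j_v$ elements, of total mass $o_v\le1$ under $\alpha(\cdot\mid v)$. Then $\sum_vo_v=m-M$, so the number $z$ of values with $j_v=0$ is at most $M$. Also $\sum_{j_v\ge1}(j_v-1)=z$.

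If $j_v\ge1$, let $\psi(v)$ be the heaviest element that $v$ receives. Then
$$\alpha(\psi(v)\mid v)\ge o_v/j_v\ge o_v-(j_v-1)/2.$$
Extend $\psi$ to a bijection of $V$. Summing gives $\sum_ve_\psi(v)\le M+z/2\le3\eta m^{3/2}$. ∎

**Lemma A.2.** If $\eta<1/(n+1)$, there is a bijection $\psi$ of $V$ such that every $p\in\mathcal K_v$ has the unique mode $\psi(v)$.

*Proof.* Suppose that $p\in\mathcal K_v$ and $p'\in\mathcal K_w$, with $v\ne w$, share a mode $c$. Put $a=p(c)$, $b=p'(c)$ and $\varphi=\varphi_{vw}$. The errors of the test at $c$ satisfy $a(1-\varphi(c))\le\eta$ and $b\varphi(c)\le\eta$, so
$$1\le\eta\,(1/a+1/b).$$
Since $a$ and $b$ are the largest entries, $1-\eta\le a\sum_z\varphi(z)$ and $1-\eta\le b\sum_z(1-\varphi(z))$. Hence
$$(1-\eta)(1/a+1/b)\le m\le n.$$
Together these give $1-\eta\le n\eta$, a contradiction.

For each $v$, collect all modes of all members of $\mathcal K_v$. These $m$ subsets of $V$ are disjoint, and they are nonempty by (2). So each is a singleton. ∎

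Part (b) follows from (2) and Lemma A.2.

### A.3 Proof of Theorem 3.5(c), (d) and (e)

By Proposition 3.4, $S=\mathcal G$. The hypothesis $\eta\le\gamma^3/8$ gives $0<\gamma\le1$ and $\eta<\gamma$, which means $\eta<1/(n+1)$. It also gives $4\eta/\gamma\le\gamma^2/2\le\min\{1/2,\gamma\}$. Consequently
$$\sigma\le2\eta\qquad\text{and}\qquad\sigma\le1/n.\tag{4}$$
Rename the learned values so that the relabeling in (b) is the identity. Write $d_v=\alpha(v\mid v)$. This is the largest entry of $\alpha(\cdot\mid v)$, so $d_v\ge1/n$. We first improve this bound.

**Lemma A.3.** Every value satisfies $d_v\ge7\gamma/8$.

*Proof.* Let $\Phi_v(c)=\prod_{w\ne v}\varphi_{vw}(c)$. This is the probability that $v$ wins all its matches in a tournament where, independently for each pair, $v$ beats $w$ with probability $\varphi_{vw}(c)$. At most one value can do so, hence $\sum_v\Phi_v(c)\le1$. By (2) and a union bound,
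$$\gamma\le1-(m-1)\eta\le\langle\alpha(\cdot\mid v),\Phi_v\rangle\le d_v\sum_c\Phi_v(c).$$
Dividing by $d_v$ and summing over $v$ yields $\sum_v1/d_v\le n/\gamma$.

For $w\ne v$, (2) gives $d_w(1-\varphi_{wv}(w))\le\eta$ and $\alpha(w\mid v)\varphi_{wv}(w)\le\eta$. Since $1-\eta/d_w\ge1-n\eta=\gamma$,
$$\alpha(w\mid v)\le\frac{\eta}{1-\eta/d_w}\le\eta+\frac{\eta^2}{\gamma d_w}.$$
Summing over $w\ne v$, we obtain
$$1-d_v\le n\eta+\frac{n\eta^2}{\gamma^2}\le1-\gamma+\frac{\eta}{\gamma^2}\le1-\frac{7\gamma}8.\qquad∎$$

Define the sensitivity of the true rule to the extractor's mistakes by
$$s_i(g)=\sum_c\alpha(c\mid g_i)\,\mathbf 1\{r(g^{i\to c})\ne r(g)\},\qquad s(g)=\sum_{i=1}^ks_i(g).$$

**Lemma A.4.** Every $g\in\mathcal G$ satisfies $s(g)\le\sigma$.

*Proof.* We use the second moment method. Put $d=7\gamma/8$ and $s=s(g)$. Call $(i,c)$ *sensitive* if $r(g^{i\to c})\ne r(g)$. For such a pair, let $B_{ic}$ be the probability that $\hat Y=r(g)$ when $C_i$ is set to $c$ and the other entries are drawn as under $\Pr_g$.

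Under $\Pr_{g^{i\to c}}$, the output $r(g)$ is an error, and $C_i=c$ has probability at least $d$. Hence $dB_{ic}\le\eta$.

Now work under $\Pr_g$. Let $E=\{\hat Y\ne r(g)\}$, and let $N$ count the positions $i$ for which $(i,C_i)$ is sensitive. Then
$$\mathbb E[N\mathbf 1_E]=\sum_{(i,c)\text{ sensitive}}\alpha(c\mid g_i)(1-B_{ic})\ge(1-\eta/d)\,s\ge0.$$
The variable $N$ is a sum of independent indicators and has mean $s$, so $\mathbb E[N^2]\le s+s^2$. Cauchy–Schwarz and $\Pr_g[E]\le\eta$ give
$$(1-\eta/d)^2s^2\le\eta\,(s+s^2).$$
Finally, $(1-\eta/d)^2-\eta\ge1-3\eta/d\ge1-4\eta/\gamma>0$. Hence $s\le\sigma$. ∎

The next lemma holds for any $\alpha$ and needs no hypothesis on label error.

**Lemma A.5.** If $\alpha(v\mid v)\ge d>0$ for all values $v$, then $\Pr_g[r(C)\ne r(g)]\le\frac1d\max_{z\in\mathcal G}s(z)$ for every $g$.

*Proof.* Draw independent uniform times $U_1,\dots,U_k\in(0,1)$, independent of $C$. Let $Z(t)_i$ equal $C_i$ if $U_i\le t$, and $g_i$ otherwise. Then $Z(0)=g$ and $Z(1)=C$. If $r(C)\ne r(g)$, the label $r(Z(t))$ changes at one of the almost surely distinct times $U_i$.

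Given $U_i=t$, the state just before time $t$ is $Z(t)^{i\to g_i}$, which does not depend on $(U_i,C_i)$. So the label changes at time $U_i$ with probability
$$\int_0^1\mathbb E\big[s_i(Z(t)^{i\to g_i})\big]\,dt.$$
For fixed $t$, the entry $Z(t)_i$ is independent of the other entries and equals $g_i$ with probability at least $d$. Hence $\mathbb E[s_i(Z(t))]\ge d\,\mathbb E[s_i(Z(t)^{i\to g_i})]$. A union bound over $i$ gives
$$\Pr\nolimits_g[r(C)\ne r(g)]\le\frac1d\int_0^1\mathbb E[s(Z(t))]\,dt\le\frac1d\max_zs(z).\qquad∎$$

*Proof of (c).* By separation, each $\alpha(c\mid v)$ with $c\ne v$ is a term of some $s(g)$. So Lemma A.4 gives
$$\alpha(c\mid v)\le\sigma\qquad(c\ne v).\tag{5}$$
This settles the case $\sigma=0$. Otherwise, Lemma A.4 shows that the weights $u_c=\alpha(c\mid v)/\sigma$ satisfy (1). Their sum is $e_\psi(v)/\sigma$, which is therefore at most $\tau(v)$. ∎

*Proof of (d).* We first show that each marginal $\rho_i$ equals $\mu_i\alpha$ for some $\mu_i\in\Delta_{\mathcal G_i}$, where $(\mu\alpha)(c)=\sum_v\mu(v)\alpha(c\mid v)$. For $\mu\in\Delta_{\mathcal G_i}$, put
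$$h_\mu(c)=\max\{0,\ \rho_i(c)-(\mu\alpha)(c)\},\qquad H_\mu=\sum_ch_\mu(c).$$
The map $\mu\mapsto(\mu+h_\mu)/(1+H_\mu)$ is a continuous self-map of the simplex. By Brouwer's theorem it has a fixed point $\mu$, which satisfies $h_\mu=H_\mu\mu$.

Suppose that $H_\mu>0$. Where $\mu(c)>0$, we have $(\mu\alpha)(c)<\rho_i(c)$. Where $\mu(c)=0$, (5) gives $(\mu\alpha)(c)\le\sigma\le\rho_i(c)$. Summing over $c$ gives $1<1$. Hence $H_\mu=0$, and so $\mu\alpha=\rho_i$.

Now draw $g\sim\mu_1\otimes\dots\otimes\mu_k$, and then $(C,\hat Y)$ from $\Pr_g$. Then $C\sim\rho$, so by Lemmas A.3–A.5 and (4),
$$R_\psi(\rho)=\Pr[\hat Y\ne r(C)]\le\Pr[\hat Y\ne r(g)]+\Pr[r(C)\ne r(g)]\le\eta+\frac{8\sigma}{7\gamma}\le\frac{4\eta}\gamma.$$
The uniform distribution qualifies because $\sigma\le1/n$. ∎

*Proof of (e).* By (4) and (5), $d_v\ge1-(n-1)\sigma>0$. Hence
$$\eta\ge\Pr\nolimits_g[C=g]\,(1-\beta(g)_{r(g)})\ge(1-(n-1)\sigma)^k\,(1-\beta(g)_{r(g)}),$$
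which gives $\beta(g)_{r(g)}>1/2$. ∎

### A.4 Proof of Corollary 3.6

**Item 1.** For $g\in S$, let
$$\varepsilon_g=\mathbb E\big[\mathsf{KL}\big(p^*(Y\mid X)\,\|\,\omega(f(X))\big)\ \big|\ G=g\big].$$
The likelihood gap is $\sum_gp^*(g)\varepsilon_g$, so $\varepsilon_g\le\varepsilon/p_{\min}$. Let $a=\mathbb E[1-p^*(r(g)\mid X)\mid G=g]\le\nu$ and $b=\Pr_g[\hat Y\ne r(g)]$. By linearity and Assumption 3.1, $b=\mathbb E[1-\omega(f(X))_{r(g)}\mid G=g]$.

Joint convexity of $\mathsf{KL}$, data processing, and the inequality $\mathsf{KL}(p\|p')\ge\sum_y(\sqrt{p_y}-\sqrt{p'_y})^2$ give
$$\varepsilon_g\ge\mathsf{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\ge(\sqrt b-\sqrt a)^2.$$
Hence $\sqrt b\le\sqrt\nu+\sqrt{\varepsilon/p_{\min}}$.

**Item 2.** Pair any extractor $f$ with the linear layer $\beta^*$. By data processing, its likelihood gap is at most
$$\mathbb E\big[\mathsf{KL}(p^*(G\mid X)\,\|\,f(X))\big]\le\mathbb E[-\ln f(X)_G].$$
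So a maximum-likelihood CBM has gap at most $\kappa$. Its gap is zero whenever the posterior $p^*(G\mid X)$ is itself an object-wise extractor. This holds for independent concepts that are equally distributed within each vocabulary.

It also holds under extrapolability. For $g$ and $g^{i\to w}$ as in Definition 3.3, the two input distributions are mutually singular and differ in only one factor. By Fubini's theorem, $P_v$ and $P_w$ are mutually singular. So one function per vocabulary recovers $G_i$ from $X_i$.

**Item 3.** The gap is zero, so for every $g\in S$,
$$\omega(f(x))=\beta^*(g)\qquad\text{for }p^*(\cdot\mid g)\text{-almost every }x.\tag{6}$$
Apply (6) to the two vectors that define a test, and integrate over all objects except the $i$-th. With $\eta=\nu$, this shows that
$$f_i(x)\in\mathcal K_v\qquad\text{for }P_v\text{-almost every }x.\tag{7}$$
Lemma A.2 completes the proof. ∎

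## B Effect of the mitigation strategies on the thresholds

*Proof of Proposition 4.1.* Run the query procedure on a learned value $c$ as follows. Answer a query $(g,i)$ by setting $C_i=c$, drawing the other entries afresh as under $\Pr_g$, and sampling from $\beta(C)$. Let $\Phi_v(c)$ be the probability that the procedure returns $v$. Then $\sum_v\Phi_v(c)\le1$.

Put $\xi=t\eta<1/3$. A union bound along the correct sequence of answers for $v$ gives $\langle\alpha(\cdot\mid v),\Phi_v\rangle\ge1-\xi$. So some $\psi(v)$ has $\Phi_v(\psi(v))\ge1-\xi>1/2$. These elements are distinct, so $\psi$ is a bijection, and $\Phi_v(c)\le\xi$ for $c\ne\psi(v)$.

With $a=\alpha(\psi(v)\mid v)$, we get $1-\xi\le a+\xi(1-a)$. Hence $a\ge(1-2\xi)/(1-\xi)>1/2$, and $\psi(v)$ is the unique mode. ∎

For digit addition with separate extractors, the value $1/3$ cannot be improved. For the first digit, let $\alpha(\cdot\mid0)=\frac12\delta_0+\frac12\delta_1$. Let $\beta(1,h)=\frac23\delta_{h+1}+\frac13\delta_h$, and leave everything else exact. The label error is $1/3$, and the digits $0$ and $1$ share a mode.

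*Proof of Proposition 4.2.* Statements (6) and (7) hold at every noise level. No point mass $\delta_c$ lies in both $\mathcal K_v$ and $\mathcal K_w$ for $v\ne w$, because $\varphi_{vw}(c)+\varphi_{wv}(c)=1<2(1-\nu)$. The sets $\{c:\delta_c\in\mathcal K_v\}$ are therefore disjoint, and they are nonempty by (7). So they are singletons $\{\psi(v)\}$. Now (7) gives $f(X)=\delta_{\psi(G)}$ almost surely, and (6) gives $\beta\circ\psi=\beta^*$ on $S$. ∎

## C Nonlinear inference layers

In [1], a layer is *extremal* if the following holds whenever $\beta(c)$ and $\beta(c')$ have different most probable labels: for all $\lambda\in(0,1)$,
$$\max_y\omega(\lambda\delta_c+(1-\lambda)\delta_{c'})_y<\max\{\max_y\beta(c)_y,\ \max_y\beta(c')_y\}.$$

**Two-point mixtures do not suffice.** Let $k=1$, $\mathcal G=\mathcal Y=S=\{1,2,3\}$ and $X=Y=G$. This task has no deterministic JRS. Let $\omega$ be the identity on the boundary of $\Delta_{\mathcal G}$, and let it send three distinct interior points $p_1,p_2,p_3$ to $\delta_1,\delta_2,\delta_3$. Any extension of this map is extremal, since the definition involves only the boundary. The extractor $f(x)=p_x$ maximizes the likelihood but lacks the intended semantics. So the condition must also cover mixtures of more than two points.

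**The noise-free theorem.** It is enough to require, for every $p\in\Delta_{\mathcal G}$, that
$$\omega(p)_y=1\quad\Longrightarrow\quad\beta(c)_y=1\ \text{ whenever }p(c)>0.$$
Under extrapolability and deterministic knowledge, on a task without deterministic JRSs, a maximum-likelihood model has $\omega(f(X))_{r(G)}=1$ almost surely. The requirement then gives $\sum_cf(X)_c\,\beta(c)_{r(G)}=1$ almost surely, so $(\alpha,\beta)$ has label error zero. Theorem 3.5(c) and (d) yield the intended semantics. With this amendment, the theorem of [1] is the case $\eta=0$ of Theorem 3.5.

**Extremality alone tolerates no noise.** Let $k=1$ and $X=G\in\{0,1\}$, and let $Y$ be $G$ flipped with probability $\nu\in(0,1/2)$. Put $L=\ln((1-\nu)/\nu)$ and
$$\omega(p)_1=\big(1+e^{-L(8p(1)-7)}\big)^{-1}.$$
This softmax layer is extremal, because $|8\lambda-7|<7$ for $\lambda\in(0,1)$. The extractor with $f(1)=\delta_1$ and $f(0)=\frac14\delta_0+\frac34\delta_1$ reproduces $p^*(Y\mid X)$ exactly. Yet both values have mode $1$, however small $\nu$ is. Hence linearity cannot be replaced by extremality in Corollary 3.6.
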